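\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\req}[1]{Eq.~(\ref{#1})}

\title{Hidden Bottlenecks: A Coordinate-Free Analysis of Sigsoftmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log probabilities of a narrow softmax layer lie in a low-dimensional vector space. Sigsoftmax is said to break this bottleneck because its log probabilities do not. However, the logarithm is a coordinate system suited to softmax, and other output functions that pass the same test have a bottleneck in other coordinates. In this paper, we ask whether sigsoftmax removes the bottleneck or only hides it. We prove that it removes it as completely as possible: over $M$ words, in every smooth coordinate system, some layer of width one already spans at least $M-1$ dimensions. We then classify all analytic increasing $g$ for which $g(z_i)/\sum_m g(z_m)$ has a bottleneck in some coordinates. They are exactly the exponentials of polynomials and the powers of polynomials. Among those defined on the whole line with bounded $g'/g$, only softmax remains. Finally, we show that removing the bottleneck in all coordinates is incompatible with a convex cross entropy.
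\end{abstract}

\section{Introduction}
A neural language model computes a hidden vector of length $d$, maps it linearly to $M$ logits, and converts the logits into probabilities with an output activation function. When this function is softmax, the log probabilities span at most $d+1$ dimensions, however large $M$ is. Yang et al.~\cite{yang} named this the softmax bottleneck. It restricts what a model can represent. It also lets an observer recover the width of a model by computing a rank \cite{carlini,finlayson}.

Kanai et al.~\cite{kanai} studied the bottleneck through the range of the output function. They considered functions of the form $g(z_i)/\sum_m g(z_m)$ and traced the bottleneck to the linearity of $\log g$. Their remedy is sigsoftmax, with $g(z)=e^z\sigma(z)$ and $\sigma(z)=1/(1+e^{-z})$. They showed that its log-outputs can span more than $d+1$ dimensions.

This test leaves a gap. The logarithm exposes the bottleneck of softmax because it inverts the exponential, and a different $g$ may call for a different transformation. For example, the ReLU-based function has the largest log-output rank of the four activation functions measured in \cite{kanai}. Yet on positive logits, its \emph{probabilities} span at most $d$ dimensions. There the bottleneck has only moved. Could some transformation of the output, possibly mixing all $M$ probabilities, expose a bottleneck of sigsoftmax as well?

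We answer this question for sigsoftmax and for every analytic $g$ with $g'>0$. We define the \emph{hidden rank} of an output function by minimizing over all smooth coordinate systems, and we prove the following.
\begin{enumerate}
\item[(i)] Sigsoftmax has the largest possible hidden rank, $M-1$, already at width one. Moreover, for any fixed analytic features, the range of a generic width-one layer spans as much as the whole probability simplex does (Theorem~\ref{th:sig}).
\item[(ii)] The hidden rank is bounded independently of $M$ if and only if $g=e^{P}$ or $g=P^c$ for a polynomial $P$ (Theorem~\ref{th:class}).
\item[(iii)] Every nondegenerate analytic output function with a convex cross entropy, whether or not it is built from some $g$, has hidden rank at most $d+1$ (Theorem~\ref{th:convex}).
\end{enumerate}
These results also refine the explanation in \cite{kanai}. Nonlinearity of $\log g$ is not enough. Sigsoftmax succeeds because the logit vectors producing a given generic distribution form a curve that satisfies no polynomial equation.

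\section{Preliminaries}
\subsection{Output activation functions}
Let $M\ge2$, and let $\Delta$ be the set of strictly positive probability vectors in $\R^M$. We call $g:J\to(0,\infty)$ \emph{admissible} if $J$ is an open interval, $g$ is real-analytic, and $g'>0$. Its output function is
\begin{equation}
[f(z)]_i=\frac{g(z_i)}{\sum_{m=1}^M g(z_m)},\qquad z\in J^M. \label{eq:f}
\end{equation}
Throughout, we write
\[
\psi=\log g,\qquad \varphi=\psi^{-1},\qquad \xi=1/\psi',\qquad \theta_t(x)=\varphi(\psi(x)+t).
\]
We apply $\theta_t$ to vectors elementwise. Since $f$ is softmax composed with the elementwise map $\psi$, its Jacobian has rank $M-1$, and it maps open sets to open subsets of $\Delta$. The logit vectors with the same output as $z$ form the curve $t\mapsto\theta_t(z)$, which we call the \emph{fiber} through $z$. Differentiating along the fiber gives
\begin{equation}
Df=0,\qquad\text{where } D=\sum_{i=1}^M\xi(z_i)\frac{\partial}{\partial z_i}. \label{eq:D}
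\end{equation}

\subsection{Softmax bottleneck}
An output layer of width $d$ computes $z=Wh+b$ with $W\in\R^{M\times d}$. As in \cite{kanai}, we assume that $W$ has rank $d$ and that $h\in\R^d$ is arbitrary. The logits then fill an affine subspace $S$ of dimension $d$, and the range of the layer is $f(S\cap J^M)$. For softmax, $\log f(z)$ differs from $z$ by a multiple of the all-ones vector. Hence $\log f(S)$ spans at most $d+1$ dimensions without a bias, and at most $d+2$ with one.

\subsection{Related work}
Ganea et al.~\cite{ganea} replaced $\psi$ with a learned monotone function. They pointed out that \cite{kanai} gives no guarantee of full rank for sigsoftmax. Theorem~\ref{th:sig} supplies one, although that special case is close to the classical linear independence of sigmoid units \cite{sussmann}. Parthiban et al.~\cite{parthiban} found experimentally that log-output rank is only weakly related to perplexity. These studies all measure rank in logarithmic coordinates.

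Carlini et al.~\cite{carlini} and Finlayson et al.~\cite{finlayson} use the bottleneck to extract information from model outputs, and the latter discuss bottleneck-free architectures as a defense. Ma et al.~\cite{ma} observe that the logit soft cap of Gemma~2 bends the output subspace, and they recover the raw logits through queries before computing a rank. To our knowledge, no earlier work rules out all fixed transformations of the output, or classifies the functions for which such a transformation exists.

The closest mathematical work concerns planarizations, that is, smooth maps that take lines into hyperplanes \cite{timorin,petrushchenko}. Lemma~\ref{lem:line} uses the idea, found there, of obtaining algebraic structure from derivatives along lines. We credit the other borrowed tools where they appear.

\section{Coordinate-free analysis}
\subsection{Hidden bottlenecks}
A change of coordinates must be chosen before the weights, since any single smooth range can be flattened locally. It must also retain the information in the output, since a constant map has rank at most one. Apart from smoothness, we impose nothing else.

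\begin{definition}
A \emph{chart} for $f$ consists of a nonempty open set $U$ of logit vectors, on which the Jacobian of $f$ has rank $M-1$, and a smooth immersion $\Phi:f(U)\to\R^K$. The number $K$ is arbitrary. For $1\le d\le M$, the \emph{hidden rank} of $f$ is
\[
r_f(M,d)=\min_{(U,\Phi)}\ \max_{S}\ \dim\spn\Phi(f(S\cap U)),
\]
where $S$ ranges over the affine subspaces of dimension $d$. We say that $f$ has a \emph{hidden bottleneck} if, for every $d$, $r_f(M,d)$ is bounded independently of $M$.
\end{definition}

The hidden rank is nondecreasing in $d$. The chart $\Phi(p)=(p_1,\dots,p_{M-1})$ shows that it never exceeds $M-1$. Since $U$ may be arbitrarily small, our lower bounds also cover transformations that are smooth immersions only piecewise. They apply to layers without a bias when $d\ge2$, because every line lies in a two-dimensional vector space.

Two families have a hidden bottleneck for an elementary reason. It is the usual rank bound for elementwise polynomials \cite{amini}.

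\begin{theorem}\label{th:upper}
Let $g$ be admissible, and let $P$ be a real polynomial of degree $k$. If $g=e^P$, or if $g=P^c$ with $P>0$ on $J$ and $c\in\R\setminus\{0\}$, then $r_f(M,d)\le\binom{d+k}{k}$.
\end{theorem}
\begin{proof}
In the first case, take $\Phi(p)=(\log p_i-\log p_M)_{i<M}$. Then $\Phi(f(z))=(P(z_i)-P(z_M))_{i<M}$. In the second case, take $\Phi(p)=(p_i^{1/c})_{i\le M}$. Then $\Phi(f(z))$ is a scalar multiple of $(P(z_i))_{i\le M}$. Both maps are immersions on $\Delta$. After we substitute $z=Wh+b$, each of these polynomial vectors has degree at most $k$ in $h$. Its values lie in the span of its $\binom{d+k}{k}$ coefficient vectors.
\end{proof}

The logarithm does not detect the bottleneck of $P^c$. For generic $b\in J^M$ and $w\in\R^M$, the functions $s\mapsto\log P(b_i+sw_i)$ are linearly independent, because their derivatives have disjoint nonempty sets of complex poles. Normalization lowers the dimension by at most one. Thus the log-outputs of this width-one layer span at least $M-1$ dimensions.

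Our lower bounds begin with a partial converse: low rank on lines always comes from polynomials. For a smooth map $F$ into $\R^K$, let $\partial_v$ denote the derivative in direction $v$, and put
\[
\Omega_n(a,v)=F(a)\wedge\partial_vF(a)\wedge\dots\wedge\partial_v^{\,n-1}F(a).
\]
For fixed $a$, this is a homogeneous polynomial map of $v$. When it is nonzero, $y\wedge\Omega_n(a,v)=0$ means that $y$ lies in the span of its $n$ factors.

\begin{lemma}\label{lem:line}
Let $U\subseteq\R^M$ be open, and let $F:U\to\R^K$ be smooth and not identically zero. Suppose that $\dim\spn F(\ell\cap U)\le r$ for every line $\ell$. Then there are $1\le n\le r$ and nonempty open sets $A\subseteq U$ and $V\subseteq\R^M$, with $A+V\subseteq U$, such that
\[
\Omega_n(a,v)\ne0\quad\text{and}\quad F(a+v)\wedge\Omega_n(a,v)=0\qquad(a\in A,\ v\in V).
\]
\end{lemma}
\begin{proof}
The derivatives of $F$ along $\ell$ lie in $\spn F(\ell\cap U)$, so $\Omega_{r+1}\equiv0$. Let $n$ be the largest index with $\Omega_n\not\equiv0$. Choose open sets $A,V_0$ and $\varepsilon>0$ such that $a+sv\in U$ and $\Omega_n(a+sv,v)\ne0$ for $a\in A$, $v\in V_0$ and $|s|\le\varepsilon$.

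Since $\Omega_{n+1}\equiv0$, the vector $\partial_v^nF(a+sv)$ is a linear combination of the lower derivatives, with coefficients smooth in $s$. Hence $\frac{d}{ds}\Omega_n(a+sv,v)$ is a smooth scalar multiple of $\Omega_n(a+sv,v)$. The span of the $n$ factors is therefore independent of $s$, and it contains $F(a+\varepsilon v)$. By homogeneity, we can take $V=\varepsilon V_0$.
\end{proof}

\subsection{Sigsoftmax}
We treat sigsoftmax together with three other functions on $J=\R$, listed in Tab.~\ref{tab:four}. The sigmoid-based function also appears in \cite{kanai}. The function $1+e^z$ will give a result for mixtures. The last row is the soft cap with parameter $\kappa>0$. The formulas for sigsoftmax follow from $1/g(z)=e^{-z}+e^{-2z}$.

\begin{table}[ht]
\caption{Four output functions and the inverses $\varphi$ of $\log g$.}\label{tab:four}
\centering
\renewcommand{\arraystretch}{1.5}
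\begin{tabular}{llll}
\toprule
&$g(z)$&$\varphi(u)$&$\varphi'(u)$\\ \midrule
Sigsoftmax&$e^z\sigma(z)$&$-\log\frac{\sqrt{1+4e^{-u}}-1}{2}$&$\frac12+\frac12(1+4e^{-u})^{-1/2}$\\
Sigmoid-based&$\sigma(z)$&$-\log(e^{-u}-1)$&$1/(1-e^{u})$\\
Smoothed softmax&$1+e^z$&$\log(e^u-1)$&$1/(1-e^{-u})$\\
Soft cap&$e^{\kappa\tanh(z/\kappa)}$&$\frac\kappa2\log\frac{\kappa+u}{\kappa-u}$&$\kappa^2/(\kappa^2-u^2)$\\
\bottomrule
\end{tabular}
\end{table}

We use the following theorem of Ostrowski and Kolchin \cite{ostrowski,kolchin}. Let $L\subseteq L'$ be differential fields, both with field of constants $\C$, and let $y_1,\dots,y_M\in L'$ have their derivatives in $L$. If the $y_i$ are algebraically dependent over $L$, then $\sum_ic_iy_i\in L$ for some nonzero $c\in\C^M$.

\begin{lemma}\label{lem:dense}
Let $g$ be in Tab.~\ref{tab:four}, and let $z$ have distinct elements. Then no nonzero polynomial vanishes on an arc $\{\theta_t(z):|t|<\varepsilon\}$.
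\end{lemma}
\begin{proof}
Put $u_i=\psi(z_i)$ and $y_i=\varphi(u_i+t)$. Use the variable $\lambda=e^t$ for the first three rows and $\lambda=t$ for the last. In each case $y_i=\gamma\log x_i$, where $\gamma$ is a constant and $x_i$ is an algebraic function of $\lambda$. We work with meromorphic germs at $t=0$. The field $L=\C(\lambda,x_1,\dots,x_M)$ is closed under $d/d\lambda$ and contains every $dy_i/d\lambda$.

Suppose that a nonzero polynomial vanishes on the arc. Then $Y=\sum_ic_iy_i$ belongs to $L$ for some $c\ne0$. On the compact Riemann surface of $L$, the differential $dY=\gamma\sum_ic_i\,dx_i/x_i$ has at most simple poles. A pole of $Y$ would give $dY$ a pole of order at least two. Hence $Y$ is constant, and
\[
\sum_{i=1}^Mc_i\,\varphi'(u_i+t)=0.
\]
Continue this identity in $\lambda$ toward $-4e^{-u_i}$, $e^{-u_i}$, $e^{-u_i}$ or $\kappa-u_i$, according to the row. The function $\varphi'(u_i+t)$ becomes unbounded. For $j\ne i$, every branch of $\varphi'(u_j+t)$ stays bounded, because $u_j\ne u_i$ and, in the last row, $|u_i-u_j|<2\kappa$. Thus $c_i=0$ for every $i$, which is a contradiction.
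\end{proof}

\begin{theorem}\label{th:sig}
Let $f$ be sigsoftmax or another function in Tab.~\ref{tab:four}.
\begin{enumerate}
\item[(a)] We have $r_f(M,d)=M-1$ for all $1\le d\le M$.
\item[(b)] For every real-analytic map $\Phi:f(\R^M)\to\R^K$, not necessarily an immersion, there is a nonzero polynomial $Q$ such that
\[
\spn\{\Phi(f(hw)):h\in\R\}=\spn\Phi(f(\R^M))\qquad\text{whenever }Q(w)\ne0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a chart attaining $r=r_f(M,1)$, and apply Lemma~\ref{lem:line} to $F=\Phi\circ f$. Fix $a\in A$, and put $U'=a+V$ and $\Omega(w)=\Omega_n(a,w-a)$. Then $\Omega$ is a polynomial map, and $F(w)\wedge\Omega(w)=0$ on $U'$.

Let $z\in U'$ have distinct elements. Since $F$ is constant on fibers, the polynomial map
\begin{equation}
w\longmapsto F(z)\wedge\Omega(w) \label{eq:freeze}
\end{equation}
vanishes on an arc of the fiber through $z$. By Lemma~\ref{lem:dense}, it vanishes identically. By continuity, the same holds for every $z\in U'$. Evaluating at one fixed $w\in U'$ shows that $F(U')$ lies in a single vector space of dimension $n\le r$. The Jacobian of $F$ has rank $M-1$, so $r\ge M-1$. Monotonicity in $d$ and the general upper bound give (a).

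(b) Let $F=\Phi\circ f$, which we may assume is nonzero. Let $P_k$ be the homogeneous term of degree $k$ in its Taylor series at $0$. By analyticity, a linear functional vanishes on $F(\R w)$ if and only if it vanishes on all $P_k(w)$. Thus $\spn F(\R w)=\spn\{P_k(w):k\ge0\}$.

Let $n$ be the largest dimension of these spaces. Choose indices such that $\Omega=P_{k_1}\wedge\dots\wedge P_{k_n}$ is not identically zero. By maximality, $F(w)\wedge\Omega(w)=0$ for every $w$. As in (a), the map in \req{eq:freeze} then vanishes identically for every $z$. Hence $F(\R^M)\subseteq\spn F(\R w)$ whenever $\Omega(w)\ne0$. Let $Q$ be a nonzero coordinate of $\Omega$.
\end{proof}

For the first three rows of Tab.~\ref{tab:four}, we have $f(\R^M)=\Delta$. The range of a width-one layer is only a curve in $\Delta$, so it satisfies many equations. Theorem~\ref{th:sig} shows that these equations cannot separate the weights from the output. Indeed, fix finitely many analytic features $\Phi_k$. For generic $w$, an identity $\sum_ka_k(w)\Phi_k(p)=0$ that holds on the curve must hold for every distribution $p$.

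The conclusion of (b) extends to mixtures whose priors and context vectors can be chosen freely. The range of a mixture of sigsoftmax contains the range of sigsoftmax. For a mixture of two softmax functions \cite{yang}, put $Z=\sum_me^{z_m}$ and observe that
\[
\frac{1+e^{z_i}}{M+Z}=\frac{Z}{M+Z}\,[\mathrm{softmax}(z)]_i+\frac{M}{M+Z}\,[\mathrm{softmax}(0)]_i .
\]
Its range therefore contains the range of smoothed softmax.

\subsection{Classification of hidden bottlenecks}
The preceding proof depends on the fibers having no polynomial equations. Many functions do not have this property. For $g(z)=z+\sqrt{1+z^2}$, for instance, the fibers lie on conics, and for rational $g$ they lie on algebraic curves. One might expect further hidden bottlenecks among such functions. The next theorem shows that there are none.

\begin{theorem}\label{th:class}
For an admissible $g$, the following are equivalent:
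\begin{enumerate}
\item $f$ has a hidden bottleneck;
\item $r_f(M,1)$ is bounded independently of $M$;
\item $g=e^P$ for a real polynomial $P$, or $g=P^c$ for a real $c\neq0$ and a real polynomial $P$ that is positive on $J$.
\end{enumerate}
If these conditions fail, then for every $M\ge2$,
\begin{equation}
r_f(M,1)\ \ge\
\begin{cases}
\dfrac{M-1}{1+2\log_2M}&\text{if $g'/g$ is not a rational function},\\[2ex]
\frac13\log_2M&\text{if $g'/g$ is a rational function}.
\end{cases}\label{eq:lower}
\end{equation}
\end{theorem}

The proof is in the appendix. It first shows, by counting dimensions, that a small hidden rank forces $g'/g$ to be rational. The smooth chart can then be replaced with a space of rational functions that are constant on fibers, and $\theta_t$ is algebraic. If $\theta_t$ links a finite logit with an infinite one, the dimension of that space is bounded in terms of the rank. If it never does, $g$ belongs to one of the two families.

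The gradient of the log-output is $\partial\log[f(z)]_i/\partial z_j=(\delta_{ij}-[f(z)]_j)\psi'(z_j)$. Boundedness of $\psi'$ is thus a quantitative form of the numerical stability required in \cite{kanai}. Sigsoftmax satisfies it with $1<\psi'<2$.

\begin{corollary}\label{cor}
Let $g$ be admissible on $\R$, with $g'/g$ bounded. Then $f$ has a hidden bottleneck if and only if it is softmax with a temperature.
\end{corollary}
\begin{proof}
If $g=e^P$ and $P'$ is bounded, then $P$ is affine. A nonconstant polynomial that is positive on $\R$ has a critical point, so $g=P^c$ would contradict $g'>0$. The claim follows from Theorem~\ref{th:class}.
\end{proof}

Corollary~\ref{cor} gives the desirable properties of \cite{kanai} a stronger justification than was known. Nonlinearity of $\log g$ alone does not remove the bottleneck. For analytic $g$, it does so in every coordinate system once we add positivity, $g'>0$ on $\R$ and bounded gradients.

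\subsection{Convexity of the loss}
The cross entropy of softmax is convex in the logits. We might hope to keep this property by leaving the form of \req{eq:f}. The next theorem shows that a hidden bottleneck would then remain.

\begin{theorem}\label{th:convex}
Let $f:\R^M\to\Delta$ be any real-analytic map whose Jacobian has rank $M-1$ at some point. If every $-\log[f(z)]_i$ is convex in $z$, then $r_f(M,d)\le d+1$.
\end{theorem}
\begin{proof}
Near that point the level sets of $f$ are curves. Hence there are $z\ne z'$ with $f(z)=f(z')=p$. On the segment between them, convexity gives $f_i\ge p_i$ for all $i$. Both sides sum to one, so $f=p$ on the segment. By analyticity, $f=p$ on the whole line.

A finite convex function that is constant on a line is invariant under translation along it. Therefore $f=\tilde f\circ\pi$, where $\pi:\R^M\to\R^{M-1}$ is linear with kernel $\R(z'-z)$. At the image of the given point, $\tilde f$ has a smooth local inverse $\Phi$. In this chart $\Phi\circ f=\pi$, and $\pi(S)$ spans at most $d+1$ dimensions.
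\end{proof}

\section{Comparison of output functions}
Tab.~\ref{tab:compare} compares the usual test with the hidden rank at width one. The entries follow from Theorem~\ref{th:upper}, the paragraph after it, and Theorem~\ref{th:sig}, whose part (b) we apply with $\Phi=\log$.

\begin{table}[ht]
\caption{Ranks for layers of width one with a bias.}\label{tab:compare}
\centering
\begin{tabular}{lcc}
\toprule
&Largest rank of log-outputs&Hidden rank\\ \midrule
Softmax&$\le3$&$\le2$\\
ReLU-based, on $z>0$&$\ge M-1$&$\le2$\\
Taylor softmax \cite{brebisson}, $g=1+z+z^2/2$ on $z>-1$&$\ge M-1$&$\le3$\\
Sigmoid-based&$M$&$M-1$\\
Soft cap&$M$&$M-1$\\
Sigsoftmax&$M$&$M-1$\\
\bottomrule
\end{tabular}
\end{table}

The last five functions are almost indistinguishable by log-output rank, while their hidden ranks lie at opposite extremes. Kanai et al.\ suspected that Taylor softmax might inherit the bottleneck. The table shows that it passes their log-output test, but that their suspicion is correct in other coordinates.

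\section{Conclusion}
We asked whether the bottleneck of an output layer can be restored by changing coordinates. For sigsoftmax it cannot, even at width one. For an admissible $g$, it can exactly when $g$ is an exponential or a power of a polynomial. Removing it requires giving up convexity of the cross entropy.

Our results concern exact ranks. They give no lower bounds on singular values and no guarantee about perplexity. Nor do they exclude extraction methods that estimate the normalizer of each output. We do not know whether the two bounds in \req{eq:lower} can be improved to $\Omega(M)$.

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{th:class}}
Condition 3 implies condition 1 by Theorem~\ref{th:upper}, and condition 1 implies condition 2 by definition. It remains to prove \req{eq:lower} when condition 3 fails.

Fix a chart $(U,\Phi)$ attaining $r=r_f(M,1)$, and put $F=\Phi\circ f$. The Jacobian of $F$ has rank $M-1$, the image of each line spans at most $r$ dimensions, and $DF=0$ by \req{eq:D}. These properties persist when we shrink $U$.

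\subsection{The non-rational case}
The dimension count in the next proof is in the spirit of \cite{ronyai}.

\begin{lemma}\label{lem:nonrat}
If $\xi$ is not rational, then $M-1-r\le2r\log_2M$.
\end{lemma}
\begin{proof}
We may assume that $\rho=M-1-r$ is positive. Apply Lemma~\ref{lem:line} and fix $a\in A$. The polynomial vectors $e_j(z)=\partial_{z-a}^{\,j-1}F(a)$, for $1\le j\le n$, are linearly independent at each point of $a+V$. On this set we have $F=\sum_jc_j(z)e_j(z)$ with smooth coefficients $c_j$. With $\Omega=e_1\wedge\dots\wedge e_n$, differentiation gives
\[
\partial_iF\wedge\Omega=\sum_{j=1}^nc_j\;\partial_ie_j\wedge\Omega .
\]
Let $B(z,c)$ be the matrix whose $i$-th column is the right-hand side, with $c$ regarded as a variable. Its entries are polynomial in $z$ and linear in $c$. The map $y\mapsto y\wedge\Omega$ has a kernel of dimension $n\le r$, so $B(z,c(z))$ has rank at least $\rho$. Since $DF=0$, this matrix annihilates the vector $(\xi(z_i))_{i\le M}$.

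Choose a $\rho\times\rho$ minor $\delta(z,c)$, with column set $I$, such that $\delta(z,c(z))\ne0$ on an open box. Fix the values of the $z_j$ with $j\notin I$. Cramer's rule gives
\[
\delta(z,c(z))\,\xi(z_i)=\nu_i(z,c(z))\qquad(i\in I).
\]
Here $\delta$ and the $\nu_i$ are homogeneous of degree $\rho$ in $c$, with coefficients in $\R[z_I]$. For each $T\subseteq I$, form
\[
G_T=\delta^{\,\rho-|T|}\prod_{i\in T}\nu_i .
\]
These $2^\rho$ polynomials are homogeneous of degree $\rho^2$ in $c$. There are at most $(\rho^2+1)^n\le M^{2r}$ monomials of that degree.

Suppose that $2^\rho>M^{2r}$. Then $\sum_Tq_TG_T=0$ for some $q_T\in\R[z_I]$, not all zero. Substituting $c=c(z)$ and dividing by $\delta^\rho$, we obtain
\[
\sum_{T\subseteq I}q_T(z_I)\prod_{i\in T}\xi(z_i)=0
\]
on an open box. Fix all variables except one, say $z_i$. The identity takes the form $q(z_i)+\tilde q(z_i)\xi(z_i)=0$ with polynomials $q,\tilde q$. By analyticity, $\xi$ is not rational on any interval, so $q=\tilde q=0$. Repeating this for each variable shows that every $q_T$ is zero. This contradiction proves $\rho\le2r\log_2M$.
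\end{proof}

\subsection{From a smooth chart to rational functions}
From now on, $\xi$ is rational, so $D$ maps rational functions to rational functions. We say that a family of rational functions on $\C^M$ has \emph{line rank at most $r$} if any members $H_0,\dots,H_r$ satisfy
\begin{equation}
\det\big[H_j(a+s_lv)\big]_{j,l=0}^{r}=0 \label{eq:det}
\end{equation}
as a rational identity in $a,v,s_0,\dots,s_r$.

\begin{lemma}\label{lem:rational}
There is a finite-dimensional complex vector space $\mathcal H$ of rational functions such that $DH=0$ for all $H\in\mathcal H$, the line rank of $\mathcal H$ is at most $r$, and $\dim\mathcal H\ge(M-1)/r$.
\end{lemma}
\begin{proof}
The smooth functions on an open set form a torsion-free module over $\R[z]$, because a nonzero polynomial is nonzero on a dense set. Shrink $U$ so that the rank $k$ of the components $F_1,\dots,F_K$ over $\R[z]$ is as small as possible. After reordering, $F_1,\dots,F_k$ are independent over $\R[z]$, and
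\[
F=\sum_{j=1}^kF_jR_j,\qquad R_j\in\R(z)^K,
\]
away from the poles. The first $k$ coordinates of $R_1,\dots,R_k$ form the identity matrix. By minimality, $F_1,\dots,F_k$ remain independent on every nonempty open subset of $U$.

Applying $D$ gives $\sum_jF_j\,DR_j=0$, and hence $DR_j=0$. Next, apply Lemma~\ref{lem:line} on this $U$. For each fixed $a\in A$, we have
\[
\sum_{j=1}^kF_j(z)\,R_j(z)\wedge\Omega_n(a,z-a)=0\qquad(z\in a+V),
\]
away from the poles. Independence gives $R_j(z)\wedge\Omega_n(a,z-a)=0$ identically in $z$. The vectors $R_j(z)$ are linearly independent, so $k\le n\le r$. By homogeneity of $\Omega_n$, each $R_j$ also maps the line $a+\R v$ into an $n$-dimensional space whenever $(a,v)\in A\times V$. Thus the coordinates of $R_j$ satisfy \req{eq:det} on a real open set, and therefore identically.

Finally, $\spn F(U)$ has dimension at least $M-1$. It lies in the sum of the $k$ spaces spanned by the values of the individual $R_j$. For some $j$, the values of $R_j$ therefore span at least $(M-1)/r$ dimensions. Let $\mathcal H$ be the complex span of the coordinates of this $R_j$.
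\end{proof}

If $\dim\mathcal H\le1$, then $r\ge M-1$, and \req{eq:lower} holds. We therefore assume that $\mathcal H$ contains a nonconstant function.

Choose an open interval $J_0\subseteq J$ and $\varepsilon>0$ such that $\theta_t$ is defined on $J_0$ for $|t|<\varepsilon$. For $H\in\mathcal H$, the rational identity $DH=0$ gives
\begin{equation}
H(\theta_t(z))=H(z)\qquad(z\in J_0^M,\ |t|<\varepsilon), \label{eq:inv}
\end{equation}
understood with denominators cleared. Indeed, this holds near any point $(z,0)$ at which the denominator is nonzero, and it extends by analyticity.

Take a nonconstant $H$, depending on $z_1$ say. For a given $t$, fix generic values of the other variables. Then \req{eq:inv} becomes $h_t(\theta_t(x))=h_0(x)$, with nonconstant rational functions $h_t$ and $h_0$. Hence $y=\theta_t(x)$ is algebraic over $\C(x)$. Let $\Gamma_t$ be the compact connected Riemann surface of the field $\C(x,y)$. Both $x$ and $y$ are nonconstant meromorphic functions on $\Gamma_t$, and
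\begin{equation}
\psi'(y)\,dy=\psi'(x)\,dx. \label{eq:form}
\end{equation}
We distinguish two cases according to their poles.

\subsection{When the poles agree}
The residue argument that opens the next proof is classical; see \cite{rosenlicht}.

\begin{lemma}\label{lem:agree}
If $x$ and $y$ have the same set of poles on $\Gamma_t$ for every $|t|<\varepsilon$, then condition 3 of Theorem~\ref{th:class} holds.
\end{lemma}
\begin{proof}
Let $c_1,\dots,c_m$ be a $\mathbb Z$-basis of the additive group generated by the residues of $\psi'$. Partial fractions give
\[
\psi'=R'+\sum_{k=1}^mc_k\frac{u_k'}{u_k},
\]
where $R,u_k\in\C(x)$ and each $u_k$ is nonconstant. By \req{eq:form},
\[
d\big(R(y)-R(x)\big)+\sum_{k=1}^mc_k\,d\log\frac{u_k(y)}{u_k(x)}=0 .
\]
Take residues at any point of $\Gamma_t$. The $c_k$ are independent over $\mathbb Z$, so each $u_k(y)/u_k(x)$ has order zero there. Hence each of these ratios is constant on $\Gamma_t$.

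First suppose that $m=0$. Then $R(y)-R(x)=t$. Write $R=P+R_0$, where $P$ is a polynomial and $R_0(\infty)=0$. We have
\[
P(y)-P(x)=t-R_0(y)+R_0(x).
\]
The left side is finite wherever $x$ and $y$ are finite. The right side equals $t$ at their common poles. Thus the function has no poles and equals $t$ everywhere. Differentiating $P(\theta_t(x))-P(x)=t$ at $t=0$ gives $\psi'=P'$. Therefore $\psi$ is a real polynomial.

Now suppose that $m\ge1$, and put $u=u_1$. We have $u(\theta_t(x))=\lambda(t)u(x)$, where $\lambda$ is analytic near $0$ and $\lambda(0)=1$. Since $\lambda'(0)=\xi u'/u$ is nonzero, $\lambda(t)\ne1$ for small $t\ne0$. Evaluating at a common pole of $x$ and $y$ shows that $u(\infty)$ is $0$ or $\infty$. After replacing $u$ with $1/u$ if necessary, we can write $u=P/Q$ with coprime polynomials, $P$ monic and $\deg P>\deg Q$.

Comparing orders in $u(y)=\lambda(t)u(x)$ shows that $x$ and $y$ have equal orders at each common pole. Consider
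\[
\frac{P(y)}{P(x)}=\lambda(t)\frac{Q(y)}{Q(x)} .
\]
This function is finite at the common poles, since the orders agree. It is finite at all other points, since $P(x)$ and $Q(x)$ cannot both vanish. So $P(\theta_t(x))/P(x)$ is independent of $x$. Differentiating at $t=0$ gives $\psi'=cP'/P$ for some nonzero $c\in\C$.

The rational function $\psi'$ is real, so the sum $c\deg P$ of its finite residues is real. Hence $c$ is real. The roots of $P$, with multiplicities, are then invariant under conjugation, so $P$ is real. It has no root in $J$, because $\psi'$ has no pole there. After multiplying $P$ by a real constant, we have $P>0$ and $g=P^c$ on $J$.
\end{proof}

\subsection{When the poles differ}
We degenerate $\mathcal H$ to its leading monomials, a standard device \cite{kaveh}, in two opposite ways. We then count the monomials with the recursion of Erd\H{o}s and Szekeres \cite{erdos}.

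\begin{lemma}\label{lem:differ}
If exactly one of $x,y$ has a pole at some point of some $\Gamma_t$, then $\dim\mathcal H\le4^{r-1}$.
\end{lemma}
\begin{proof}
Analytic continuation of \req{eq:inv} gives
\begin{equation}
H(x(\tau_1),\dots,x(\tau_M))=H(y(\tau_1),\dots,y(\tau_M))\qquad(H\in\mathcal H) \label{eq:both}
\end{equation}
on $\Gamma_t^M$. This identity is symmetric in $x$ and $y$, so we may assume that $y$ has the pole. In a local parameter $\tau$ at that point, $x-\beta$ has order $m>0$ for some $\beta\in\C$, and $y$ has order $-m'<0$.

\emph{Two leading exponents.} Let $q$ be a nonzero polynomial. Define $\lo(q)\in\mathbb Z^M$ as the lexicographically least exponent in its expansion in the variables $z_i-\beta$. Define $\hi(q)$ as the lexicographically greatest exponent in its expansion in the $z_i$. Extend both to quotients by subtraction.

As Laurent series in $\tau_1,\dots,\tau_M$, the functions $q(x(\tau_1),\dots,x(\tau_M))$ and $q(y(\tau_1),\dots,y(\tau_M))$ have lexicographically least exponents $m\lo(q)$ and $-m'\hi(q)$. Clearing denominators in \req{eq:both} therefore gives
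\begin{equation}
m\lo(H)=-m'\hi(H)\qquad(0\ne H\in\mathcal H). \label{eq:lohi}
\end{equation}
Functions with distinct values of $\lo$ are linearly independent, and two functions with the same value can be combined to cancel their leading terms. By Gaussian elimination, $\mathcal H$ has a basis $\{H_\alpha:\alpha\in\mathcal E\}$ with $\lo(H_\alpha)=\alpha$, where $\mathcal E\subset\mathbb Z^M$.

\emph{Degeneration.} Choose positive integer weights $k_1\gg\dots\gg k_M$ that induce the lexicographic order on the finitely many exponents occurring in the numerators and denominators of this basis. Put $\alpha'=-(m/m')\alpha$, which equals $\hi(H_\alpha)$ by \req{eq:lohi}. When all $z_i$ are nonzero and $\eta\to0$, we have
\begin{align*}
\eta^{-k\cdot\alpha}H_\alpha(\beta+\eta^{k_1}z_1,\dots,\beta+\eta^{k_M}z_M)&\longrightarrow C_\alpha z^\alpha,\\
\eta^{k\cdot\alpha'}H_\alpha(\eta^{-k_1}z_1,\dots,\eta^{-k_M}z_M)&\longrightarrow C'_\alpha z^{\alpha'},
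\end{align*}
with nonzero constants $C_\alpha,C'_\alpha$. The identity in \req{eq:det} is preserved by invertible affine substitutions, by rescaling each function, and by these limits. Hence both $\{z^\alpha:\alpha\in\mathcal E\}$ and $\{z^{\alpha'}:\alpha\in\mathcal E\}$ have line rank at most $r$.

\emph{Counting.} Call a sequence $\alpha^1,\dots,\alpha^n$ \emph{low} if, for each $j<n$, there is a coordinate $i$ with $\alpha^j_i<\alpha^l_i$ for all $l>j$. Define \emph{high} sequences by reversing the inequality.

The monomials of a low sequence are linearly independent on the line $z_i=s-i$. To see this, take the first term with a nonzero coefficient in a linear relation. If it is not the last term, it has strictly smaller order than every later term at some point $s=i$, so it cannot cancel. Thus low sequences in $\mathcal E$ have length at most $r$. The map $\alpha\mapsto\alpha'$ reverses inequalities, so high sequences also have length at most $r$.

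We claim that a nonempty finite set whose low and high sequences have lengths at most $p$ and $q$ has at most $2^{p+q-2}$ elements. This is clear for a single point. Otherwise, a threshold in some coordinate splits the set into nonempty lower and upper parts. Any low sequence in the upper part can be preceded by a point of the lower part. So the upper part satisfies the bounds $(p-1,q)$. Symmetrically, the lower part satisfies $(p,q-1)$. The claim follows by induction on the size of the set. Taking $p=q=r$ gives $\dim\mathcal H=|\mathcal E|\le4^{r-1}$.
\end{proof}

\subsection{Completion of the proof}
Suppose that condition 3 fails. If $g'/g$ is not rational, Lemma~\ref{lem:nonrat} gives the first bound in \req{eq:lower}. If $g'/g$ is rational, we have already handled the case $\dim\mathcal H\le1$. In the remaining case, Lemma~\ref{lem:agree} shows that the poles differ on some $\Gamma_t$. Lemmas~\ref{lem:rational} and~\ref{lem:differ} then give
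\[
M\le1+r\,4^{r-1}\le8^r .
\]
This is the second bound in \req{eq:lower}. Both bounds tend to infinity with $M$, so condition 2 fails. \qed

\end{document}
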